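\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Cm}{C_{mon}}
\newcommand{\hCm}{\hat{C}_{mon}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Tail probabilities of the monotone correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Correlation, isotonic regression, sharp large deviations, rate--distortion function, Poisson--Dirichlet distribution.}
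\subjclass[2020]{62H20, 60F10, 94A34}

\begin{abstract}
Cao and Bickel have defined a rank correlation, based on isotonic regression, whose population version equals 1 exactly when one variable is a nondecreasing function of the other. We ask how likely independent data are to reach a given value $c$ of this correlation, and what such data look like. For $c$ outside a discrete set, we show that the probability is asymptotic to $K n^{\kappa} e^{-nR}$, and we identify all three constants. The rate $R$ is Shannon's rate--distortion function for the uniform law. The exponent $\kappa$ is positive and varies with $c$. Conditionally on the event, the isotonic fit approaches a staircase with finitely many steps, and each step breaks into level sets with Poisson--Dirichlet lengths. We also prove that steps are added one at a time as $c$ grows, and we compute the Bahadur slope of the associated test.
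\end{abstract}

\maketitle

\section{Introduction}

In \cite{CB}, Cao and Bickel adapted the correlation of Chatterjee \cite{CH} so as to single out monotone dependence. Let $(X_i, Y_i)$, $1 \leq i \leq n$, be an i.i.d. sample with continuous marginals. List the pairs in increasing order of $X$, and let $r_i$ be the rank of the $Y$ value in the $i$th pair. Put
\[ x_i := \frac{i - (n+1)/2}{\sqrt{(n^2-1)/12}}, \]
and let $\hat{w}_1 \leq \cdots \leq \hat{w}_n$ be the isotonic regression of $x_{r_1}, \ldots, x_{r_n}$. Their coefficient is
\[ \hCm := \frac{1}{n} \sum_{i=1}^n \hat{w}_i^2 . \]
The following facts come from \cite[Section 4]{CB}.
\begin{enumerate}[label=\Alph*)]
\item $\hCm$ converges a.s. to $\Cm := \Var(g(X))/\Var(G(Y))$, where $G$ is the cdf of $Y$ and $g(X)$ is the $L^2$ projection of $G(Y)$ onto the nondecreasing functions of $X$.
\item Under independence, $(n \hCm - \log n)/\sqrt{\log n}$ converges in distribution to $N(0,3)$.
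\item Under independence, $\hCm$ is asymptotically independent of the score statistic of a smooth model, so its Pitman efficiency is zero.
\end{enumerate}

Fact B) concerns values of order $\log n / n$. It does not give the $p$-value of an observed correlation such as $1/2$, and it does not say how independent data would manage to produce one. These questions turn out to have unusual answers. For example, under independence,
\[ \p(\hCm \geq 1/2) \sim K n^{\kappa} e^{-nR}, \qquad R \approx 0.309, \quad \kappa \approx 2.65, \]
whereas the classical exponent for a sample mean is $\kappa = -1/2$ \cite{BR}. Given this event, the isotonic fit is close to a function with a single jump, located at the median of $X$. A second jump appears only when the level $1/2$ is raised beyond about $0.683$. We have three aims:
\begin{enumerate}
\item To connect the tail of $\hCm$ with the rate--distortion problem for the uniform law, and to describe all the phase transitions of that problem.
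\item To find the tail probability up to a factor $1 + o(1)$, together with the conditional law of the isotonic fit.
\item To show that, in spite of C), the test based on $\hCm$ can be efficient in Bahadur's sense.
\end{enumerate}

\section{Relation between $\hCm$ and the rate--distortion function}

Let $\nu$ be the uniform law on $[-\sqrt{3}, \sqrt{3}]$, which has variance 1. For $0 \leq c < 1$, its rate--distortion function at distortion $1-c$ is
\begin{equation}\label{eq:R}
R(c) := \inf \{ I(\xi; \xi') : \xi \sim \nu, ~ \E(\xi - \xi')^2 \leq 1 - c \},
\end{equation}
where $I$ denotes mutual information. We need its dual description. For $\beta > 0$ and a probability measure $Q$ on $\R$, put
\[ e_a(x) := e^{\beta a x - \beta a^2/2}, \qquad f := \int e_a \, Q(da), \qquad D(a) := \int \frac{e_a}{f} \, d\nu, \]
and let $\Lambda(\beta) := \sup_Q \int \log f \, d\nu$. The next lemma is standard (see \cite{BE, FIX, LI, RO}), and we recall its short proof.

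\begin{lemma}\label{lemma:basic}
The supremum is attained at a unique $Q = Q_\beta$, which is characterized by $D \leq 1$. This measure is symmetric, finitely supported and weakly continuous in $\beta$, and $D = 1$ on its support. The map $c(\beta) := \int a^2 \, dQ_\beta$ is an increasing homeomorphism from $[1, \infty)$ onto $[0, 1)$. Finally,
\begin{equation}\label{eq:dual}
R(c) \geq \beta c/2 - \Lambda(\beta), \quad \text{with equality if } c = c(\beta).
\end{equation}
\end{lemma}

We write $Q_\beta = \sum_{j=1}^k p_j \delta_{a_j}$ with $a_1 < \cdots < a_k$. Since $D(a_j) = 1$ and $D'(a_j) = 0$, the measure $\nu_j := (e_{a_j}/f) \nu$ is a probability measure with mean $a_j$. If $\sigma_j^2$ is its variance, then
\begin{equation}\label{eq:second}
D''(a_j) = \beta(\beta \sigma_j^2 - 1) \leq 0.
\end{equation}

\begin{proof}
Moving mass from outside $[-\sqrt3, \sqrt3]$ to the nearest endpoint increases $f$ on that interval, so a maximizer exists by compactness. By strict concavity $f$ is unique, and $f$ determines $Q$. Symmetry and continuity follow from uniqueness. The first order condition is $D \leq 1$, and $\int D \, dQ = 1$ always holds. The support is finite because $D$ is entire and tends to 0 at $\pm\infty$.

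For any pair $(\xi, \xi')$ with $\xi \sim \nu$, the Gibbs variational inequality, applied conditionally on $\xi$ with the law of $\xi'$ as reference measure, gives
\[ \frac{\beta}{2}\big(1 - \E(\xi - \xi')^2\big) - I(\xi; \xi') \leq \Lambda(\beta). \]
Equality holds only for the joint law $\sum_j p_j \nu_j \otimes \delta_{a_j}$, whose distortion is $1 - c(\beta)$. This proves \eqref{eq:dual}, and \eqref{eq:dual} implies that $c(\beta)$ is nondecreasing.

For $Q = \delta_0$ we have $D(a) = e^{-\beta a^2/2} \sinh(\sqrt3 \beta a)/(\sqrt3 \beta a)$, which is less than $e^{\beta(\beta-1)a^2/2}$ for $a \neq 0$. Together with \eqref{eq:second}, this shows that $Q_\beta = \delta_0$ if and only if $\beta \leq 1$. For $\beta > 1$ the optimal joint law therefore has $k \geq 2$, and it determines $\beta$ through the slope of $\log (d\nu_2/d\nu_1)$. Two values of $\beta$ with the same $c(\beta)$ would share their optimal joint law, so $c(\beta)$ is strictly increasing. Lastly, $0 < 1 - c(\beta) = \sum_j p_j \sigma_j^2 \leq 1/\beta$.
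\end{proof}

From now on we regard $\beta$, $Q$, $f$, $D$, $k$, $p_j$, $a_j$ and $\sigma_j$ as functions of $c \in (0,1)$. Our first result says how $k$ changes.

\begin{theorem}\label{thm:phases}
There are numbers $0 = c_1 < c_2 < \cdots$, tending to $1$, such that $Q$ has exactly $k$ atoms for $c \in (c_{k-1}, c_k]$. If $c \in (c_{k-1}, c_k)$, then $D < 1$ off the atoms, and $\beta \sigma_j^2 < 1$ for every $j$. At $c = c_k$ this fails only at the origin. There $1 - D$ has a zero of order two if $k$ is even (an atom is about to appear), and of order four if $k$ is odd (the central atom is about to split).
\end{theorem}

Call $c$ \emph{regular} if it is not one of the $c_k$. For regular $c$, define
\[ \alpha_j := (1 - \beta \sigma_j^2)^{-1/2} > 1, \qquad \alpha := \sum_{j=1}^k \alpha_j, \qquad \kappa := \alpha - \frac{k}{2} - 1. \]
The constant $K$ needs more notation. Let $q_j := p_j e_{a_j}/f$. Define $\psi(x), b \in \R^{2k}$ by setting, for $1 \leq j \leq k$,
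\[ \psi_j := \frac{q_j}{\sqrt{p_j}}, \quad \psi_{k+j} := \sqrt{\beta}\,(x - a_j) \psi_j, \quad b_j := a_j^2 \sqrt{p_j}, \quad b_{k+j} := 2 a_j \sqrt{p_j/\beta}. \]
Let
\[ M := \int \psi \psi^T d\nu + \mathrm{diag}(0, \ldots, 0, 1 - \beta\sigma_1^2, \ldots, 1 - \beta \sigma_k^2). \]
This matrix is positive definite, since the coordinates of $\psi$ are linearly independent. Finally, put $\tau^2 := b^T(M^{-1} - \Id) b$ and $\theta_m := \sqrt{\beta m/(2\pi)} \int_\R D(a)^m da$, and let
\[ K := \frac{2 (2\pi)^{k/2 - 1}}{\beta \tau \sqrt{\det M}} \exp\bigg(\sum_{m=1}^\infty \frac{\theta_m - \alpha}{m}\bigg) \prod_{j=1}^k \frac{p_j^{\alpha_j - 1/2}}{\Gamma(1 + \alpha_j)}. \]
The proof will show that $\tau > 0$ and that the series converges. Let $J_1, \ldots, J_k$ be the partition of $\R$ into intervals obtained by cutting at the midpoints between consecutive atoms. Our main result is the following.

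\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be independent, with continuous distributions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every regular $c \in (0,1)$,
\[ \p(\hCm \geq c) = (1 + o(1)) \, K \, n^{\kappa} \, e^{-n R(c)}. \]
\item Let $c$ be regular, and condition on $\hCm \geq c$. Then $n^{-1} \sum_i \delta_{\hat{w}_i}$ converges weakly to $Q$ in probability. For each $j$, take the level sets of $\hat{w}$ whose values lie in $J_j$, list their lengths in decreasing order, and divide by $n p_j$. These $k$ sequences converge jointly in distribution to independent Poisson--Dirichlet sequences with parameters $\alpha_1, \ldots, \alpha_k$.
\item For every $c \in (0, 1)$, we have $\log \p(\hCm \geq c) = -nR(c) + O(n^{1/5})$.
\end{enumerate}
\end{theorem}

At the thresholds $c_k$ we prove only (c), and do not determine the prefactor.

\begin{remark}
The first phase is explicit. For $c \leq c_2$ we have $Q = (\delta_{-\sqrt c} + \delta_{\sqrt c})/2$. In terms of the increasing parameter $s := \beta \sqrt{3c}$, the condition that $\nu_2$ has mean $\sqrt c$ gives
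\[ \sqrt{c} = \frac{\sqrt3}{s^2} \int_0^s u \tanh u \, du, \]
and then
\[ R(c) = 2\beta c - \log \cosh s, \qquad \kappa = \frac{2}{\sqrt{1 - \beta(1-c)}} - 2. \]
By Theorem \ref{thm:phases}, this phase ends at the first $s > 0$ for which $D(0) = 1$, that is,
\[ \frac{1}{2s} \int_0^s u \tanh u \, du = \log \frac{s}{\arctan \sinh s}. \]
Numerically, $s \approx 4.237$ and $c_2 \approx 0.683$. The exponent is unbounded: $\kappa \sim \sqrt{10/c}$ as $c \downarrow 0$, and $\kappa \to \infty$ as $c \uparrow c_k$ for each odd $k \geq 3$.
\end{remark}

\begin{remark}
\begin{enumerate}
\item Isotonic regression of ranks goes back to Chacko \cite{CHA}, for a fixed number of groups. The idea of studying $\hCm$ through the Bohnenblust--Spitzer bijection \cite{ST} is due to Cao and Bickel, and it is our starting point. We know of no earlier result on the tail of $\hCm$ beyond fact B).
\item Woodworth \cite{WO} found exponential rates for linear rank statistics, and there is a general large deviation principle for random permutations \cite{TR, KKRW}. The latter offers another route to the rate $R(c)$, but it cannot detect $\kappa$, $K$ or the level sets. Sharp asymptotics for Pearson's correlation are given in \cite{TZ}.
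\item Finiteness of the support of $Q$ is due to Fix \cite{FIX}. Rose \cite{RO} described the growth of the support as a sequence of phase transitions, and the first transition is studied for general Bregman losses in \cite{FPT}. Zero counting has been used to bound numbers of atoms in related problems \cite{LR, DYPS}. We have not found an earlier proof that, for the uniform law, the number of atoms never decreases and grows by one at a time. For us, the theorem is what guarantees that $\kappa$ is finite off a discrete set.
\item Lemma \ref{lemma:entropy} below uses the entropy argument of Radhakrishnan \cite{RA}, in the form given by Anari and Rezaei \cite[Section 4]{AR}. The facts about weighted permutations which enter Lemma \ref{lemma:within} are known \cite{BUV}.
\end{enumerate}
\end{remark}

\section{The number of steps}

In this section we prove Theorem \ref{thm:phases}. It is convenient to multiply $x$ and $a$ by $\sqrt{\beta}$, keeping the same letters. Let $\varphi$ be the standard normal density, and put $A := \sqrt{3\beta}$ and $\mu_j := 2A p_j$. Then
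\[ D(a) = \int_{-A}^A \frac{\varphi(x - a)}{F(x)} dx, \qquad F(x) := \sum_{j=1}^k \mu_j \varphi(x - a_j). \]
For $u, v \in \R^k$, the derivative of $F$ when the masses move with velocity $u$ and the atoms with velocity $v$ is
\[ g_{u,v}(x) := \sum_{j=1}^k \big(u_j + \mu_j v_j (x - a_j)\big) \varphi(x - a_j). \]
Zeros are always real and counted with multiplicity.

\begin{lemma}\label{lemma:zeros}
Suppose that at most $l$ of the $v_j$ are nonzero, and that $(s_-, s_+) \neq (0,0)$. Then the function
\[ a \mapsto s_- \varphi(A + a) + s_+ \varphi(A - a) - \int_{-A}^A \varphi(x - a) \frac{g_{u,v}(x)}{F(x)^2} dx \]
has at most $k + l + 1$ zeros.
\end{lemma}

\begin{proof}
We use two classical consequences of Rolle's theorem \cite[Part V, Chapter 1]{PS}. First, a nonzero sum $\sum_j P_j(x) e^{a_j x}$ with polynomial coefficients has at most $\sum_j (1 + \deg P_j) - 1$ zeros. Hence $g_{u,v}$ changes sign at most $k + l - 1$ times. Second, the Laplace transform of a nonzero signed measure has no more zeros than the measure has changes of sign. Our function, divided by $\varphi(a)$, is such a transform, and the point masses at $\pm A$ add at most two changes of sign.
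\end{proof}

Integration by parts gives
\begin{equation}\label{eq:Dprime}
-D'(a) = \frac{\varphi(A - a) - \varphi(A + a)}{F(A)} - \int_{-A}^A \varphi(x - a) \frac{g_{0, \ind}(x)}{F(x)^2} dx,
\end{equation}
where $\ind = (1, \ldots, 1)$. So $D'$ has at most $2k+1$ zeros, and $1 - D$ has at most $2k+2$. The zeros of $1 - D$ have even order and include the atoms, so their number is $2k$ or $2k+2$. In the second case we call $A$ \emph{critical}. By symmetry, the two extra zeros are then at the origin. Thus the origin is a zero of order two if $k$ is even, and of order four if $k$ is odd.

We next follow the solution as $A$ varies. The equations $D(a_j) = 1$ and $D'(a_j) = 0$ say that $(\mu, a)$ is a stationary point of $\int_{-A}^A \log F - \sum_j \mu_j$. The Hessian at this point is $-\mc{B}_1$, where
\[ \mc{B}_t(u, v) := \int_{-A}^A \frac{g_{u,v}^2}{F^2} + t \sum_{j=1}^k \mu_j |D''(a_j)| v_j^2. \]
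This form is positive definite for every $t \in [0,1]$. By the implicit function theorem, the stationary point extends to a locally unique smooth family of $k$-atom stationary points, indexed by $A$. We call this family the \emph{branch}. Its members are symmetric by uniqueness. They satisfy $\sum_j \mu_j = \sum_j \mu_j D(a_j) = 2A$, so they correspond to probability measures. A member is optimal exactly when its function $D$ is at most 1.

Let $\dot{D}$ be the derivative of $D$ in $A$ along the branch. For an even function $G$, put $\ell(G) := G(0)$ if $k$ is even, and $\ell(G) := G''(0)$ if $k$ is odd. The key point is that a critical value is always crossed in the same direction.

\begin{lemma}\label{lemma:transversal}
If $A$ is critical, then $\ell(\dot{D}) > 0$.
\end{lemma}

\begin{proof}
For $u, v \in \R^k$, let
\[ G(a) := \frac{\varphi(A + a) + \varphi(A - a)}{F(A)} - \int_{-A}^A \varphi(x - a) \frac{g_{u,v}(x)}{F(x)^2} dx. \]
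For $t \in [0,1]$, consider the following linear system in $(u,v)$:
\[ G(a_j) = 0, \qquad G'(a_j) = t |D''(a_j)| v_j, \qquad 1 \leq j \leq k. \]
After multiplying the second equation by $\mu_j$, its matrix is that of $-\mc{B}_t$. So there is a unique solution, which is continuous in $t$. Call the resulting function $G_t$. By symmetry, $G_t$ is even and $v_{k+1-j} = -v_j$. Differentiating the stationarity equations shows that $G_1 = \dot{D}$.

The function $G_0$ vanishes to at least second order at each atom. It has an even number of zeros, and at most $2k+1$ by Lemma \ref{lemma:zeros}. So it has exactly these $k$ double zeros. It is positive for large $a$, where the term $\varphi(A - a)$ dominates. Hence $\ell(G_0) > 0$, and it suffices to show that $\ell(G_t)$ never vanishes.

Suppose that $\ell(G_t) = 0$. Let $\lambda_0 := \max_j |v_j| = -\min_j v_j$, and consider $H_\lambda := G_t - \lambda D'$ for $\lambda > \lambda_0$. At each atom $a_j \neq 0$,
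\[ H_\lambda(a_j) = 0, \qquad H_\lambda'(a_j) = |D''(a_j)| (t v_j + \lambda) > 0. \]
If $k$ is even, then $G_t = O(a^2)$ near the origin, so $H_\lambda$ crosses zero upwards there as well. These $k+1$ upward crossings are separated by $k$ further zeros. If $k$ is odd, then $G_t = O(a^4)$, so $H_\lambda$ crosses upwards at the origin with a triple zero. Now the $k$ upward crossings count as $k+2$ zeros, and they are separated by $k-1$ further zeros. In both cases $H_\lambda$ has at least $2k+1$ zeros in $[a_1, a_k]$. By Hurwitz's theorem, so does $H_{\lambda_0}$.

However, by \eqref{eq:Dprime}, $H_{\lambda_0}$ has the form treated in Lemma \ref{lemma:zeros}, with $s_\pm = (1 \pm \lambda_0)/F(A)$ and velocities $v_j + \lambda_0$. One of these velocities is zero, so $H_{\lambda_0}$ has at most $2k$ zeros. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phases}]
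Fix $A_0$, and let $k$ be the number of atoms there. Along the branch, $D$ and its derivatives depend continuously on $A$, uniformly on $\R$. If $A_0$ is not critical, then for nearby $A$ the function $D$ is strictly concave near each atom and less than 1 away from the atoms. So the branch stays optimal and noncritical.

Now let $A_0$ be critical. The same reasoning applies away from the origin. Near the origin we have $D'' < 0$ if $k$ is even, and $D^{(4)} < 0$ if $k$ is odd. For $A$ slightly below $A_0$, Lemma \ref{lemma:transversal} gives $\ell(D - 1) < 0$, so by Taylor's theorem the branch is optimal and noncritical. For $A$ slightly above $A_0$ we have $\ell(D - 1) > 0$, so the branch is not optimal. By weak continuity the true optimizer then has at least $k$ atoms. It cannot have exactly $k$, since it would then lie on the branch. By Hurwitz's theorem its function $1 - D$ has at most $2k+2$ zeros. Hence it has exactly $k+1$ atoms and is noncritical.

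It follows that the critical values form a locally finite set, that $k$ increases by one just after each of them, and that $k$ is otherwise locally constant. By the proof of Lemma \ref{lemma:basic}, the first critical value is $\beta = 1$. Finally, in the original scale $\nu_j$ has density at most $1/(2\sqrt3 p_j)$, so $p_j^2 \leq \sigma_j^2 \leq 1/\beta$. Thus $k \geq \sqrt\beta$, and there are infinitely many critical values. The $c_k$ are their images under $\beta \mapsto c(\beta)$.
\end{proof}

\section{Tail behavior under independence}

We now turn to Theorem \ref{thm:main}. Fix $c \in (0,1)$, and write $R = R(c)$ and $\Lambda = \Lambda(\beta)$, so that $R = \beta c/2 - \Lambda$. The letters $B$ and $\gamma$ denote large and small positive constants which depend only on $c$. We take $n$ to be large, and call a quantity \emph{negligible} if it decays faster than every power of $n$.

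The $x_i$ lie in $[-\sqrt3, \sqrt3]$, within $O(n^{-2})$ of the midpoints of $n$ equal subintervals. So for smooth $h$,
\begin{equation}\label{eq:riemann}
\frac1n \sum_{i=1}^n h(x_i) = \int h \, d\nu + O(n^{-2}).
\end{equation}
In particular, $\prod_i f(x_i) = e^{n\Lambda + o(1)}$.

Under independence, $r = (r_1, \ldots, r_n)$ is a uniform permutation of $[n] = \{1, \ldots, n\}$. Let $\rho$ be another uniform permutation. For a cycle $C$ of $\rho$, let $\bar{x}_C$ be the mean of $x_i$ over $i \in C$. The Bohnenblust--Spitzer bijection (see \cite{ST} and \cite[Section 4.2]{CB}) gives
\begin{equation}\label{eq:BS}
\sum_{i=1}^n \delta_{\hat{w}_i} \stackrel{d}{=} \sum_{C \in \rho} |C| \, \delta_{\bar{x}_C}.
\end{equation}
The bijection requires $x_1, \ldots, x_n$ to be linearly independent over the integers, but the identity extends to our values because both sides are continuous in $x$. We may therefore replace $n \hCm$ by
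\[ T := \sum_{C \in \rho} |C| \, \bar{x}_C^2. \]
We will also use the cycle index formula: for weights $t_m \geq 0$,
\begin{equation}\label{eq:cycle-index}
\sum_{n \geq 0} s^n \, \E \prod_{C \in \rho} t_{|C|} = \exp\bigg(\sum_{m \geq 1} \frac{t_m s^m}{m}\bigg).
\end{equation}

The plan is as follows. A rough bound shows that the means of the long cycles must be near the atoms. We then color each cycle by its nearest atom, and treat separately the variation between colors and the variation within each color. The second of these is the source of the $\alpha_j$.

\subsection{A rough bound}

\begin{lemma}\label{lemma:entropy}
If $g_1, \ldots, g_n : [n] \to [1/\lambda, \lambda]$, then
\[ \E \prod_{i=1}^n g_i(r_i) \leq (en)^{\lambda^4} \prod_{i=1}^n \bigg(\frac1n \sum_{l=1}^n g_i(l)\bigg). \]
\end{lemma}

\begin{proof}
Let $P$ be the law on permutations proportional to $\prod_i g_i(r_i)$, let $P_i$ be its $i$th marginal, and let $H$ denote entropy. Exchanging two values changes the weight by a factor of at most $\lambda^4$, so $P_i(l) \leq \lambda^4/n$ for all $l$.

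Order the indices in some way, and let $\mc{R}_i$ be the set of values not used by the indices preceding $i$. Then $\prod_i P_i(r_i)/P_i(\mc{R}_i)$ is a probability mass function on permutations, and therefore
\[ H(P) \leq \sum_i H(P_i) + \sum_i \E_P \log P_i(\mc{R}_i). \]
Now average over a uniformly random order. Given $r$, the size $m$ of $\mc{R}_i$ is uniform on $[n]$, and $\mc{R}_i$ consists of $r_i$ and $m-1$ other values chosen uniformly. So the conditional mean of $P_i(\mc{R}_i)$ given $r$ and $m$ is at most $(m + \lambda^4)/n$. By Jensen's inequality,
\[ H(P) - \sum_i H(P_i) \leq \sum_{m=1}^n \log \frac{m + \lambda^4}{n} \leq \log \frac{n!}{n^n} + \lambda^4 \log(en). \]
The result follows, because $\log \E \prod_i g_i(r_i) = \sum_i \int \log g_i \, dP_i + H(P) - \log n!$ and $\int \log g_i \, dP_i + H(P_i) \leq \log \sum_l g_i(l)$.
\end{proof}

Let $d(a) := \min_j |a - a_j|$ and $U := \sum_{C \in \rho} |C| \, d(\bar{x}_C)^2$.

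\begin{lemma}\label{lemma:rough}
We have $\p(T \geq nc) \leq \exp(-nR + B n^{1/5})$. If $c$ is regular, then $e^{nR} \, \p(T \geq nc, \, U > \log^2 n)$ is negligible.
\end{lemma}

\begin{proof}
Let $0 \leq \varepsilon \leq 1$, and let $C$ be a cycle of length $m$. Integrating only over $|a - \bar{x}_C| \leq m^{-1/2}$ shows that
\[ \exp\Big(\frac{\beta}{2} m \bar{x}_C^2 + \varepsilon m \, d(\bar{x}_C)^2\Big) \leq B \sqrt{m} \int_{-3}^3 e^{2 \varepsilon m \, d(a)^2} \prod_{i \in C} e_a(x_i) \, da. \]
Multiply these inequalities over the cycles. Given their lengths, the cycles are filled by a uniform permutation. For fixed values of the integration variables we may thus apply Lemma \ref{lemma:entropy} to the functions $l \mapsto e_a(x_l)/f(x_l)$. Using \eqref{eq:riemann}, we obtain
\[ \E e^{\beta T/2 + \varepsilon U} \leq n^B e^{n\Lambda} \, \E \prod_{C \in \rho} t_{|C|}, \qquad t_m := B \sqrt{m} \int_{-3}^3 \big(D(a) e^{2\varepsilon d(a)^2}\big)^m da. \]
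First take $\varepsilon = 0$. The zeros of $1 - D$ have order at most four, so $t_m \leq B m^{1/4}$. Then \eqref{eq:cycle-index} with $s = \exp(-n^{-4/5})$ gives $\E \prod t_{|C|} \leq \exp(B n^{1/5})$. If $c$ is regular, we can instead choose $\varepsilon > 0$ with $D \leq e^{-3\varepsilon d^2}$ on $[-3, 3]$. Then $t_m \leq B$, and $s = 1 - 1/n$ gives $\E \prod t_{|C|} \leq n^B$. Both claims now follow from Markov's inequality.
\end{proof}

\subsection{A change of measure}

Define a law $\Q$ for a pair $(z, \rho)$ as follows. The colors $z_1, \ldots, z_n \in [k]$ are independent, with $\Q(z_i = j) = q_j(x_i)$. Given $z$, the permutation $\rho$ is a product of independent uniform permutations of the color classes. Let $\mc{V}$ be the event that, for each $j$, every cycle of color $j$ has its mean in $J_j$. Each permutation has exactly one coloring of its cycles for which $\mc{V}$ holds. Under $\p$, we let $z$ be this coloring.

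Let $N_j$ be the size of class $j$, let $S_j$ be the sum of $x_i$ over that class, and put
\[ L := \sum_j (2 a_j S_j - a_j^2 N_j), \qquad \Mult(N) := n! \prod_j \frac{p_j^{N_j}}{N_j!}. \]
Then $\Q(z) = e^{\beta L/2} \prod_j p_j^{N_j} / \prod_i f(x_i)$, and so
\begin{equation}\label{eq:density}
\frac{d\p}{d\Q} = \frac{\prod_j N_j!}{n! \, \Q(z)} \ind_{\mc{V}}, \qquad \frac{\prod_j N_j!}{n! \, \Q(z)} = \frac{e^{n \Lambda - \beta L/2 + o(1)}}{\Mult(N)}.
\end{equation}
As in the analysis of variance, $T = T_0 + V$, where (omitting empty classes)
\[ T_0 := \sum_j \frac{S_j^2}{N_j}, \qquad V := \sum_j \sum_{C \text{ of color } j} |C| \Big(\bar{x}_C - \frac{S_j}{N_j}\Big)^2. \]
Also $T_0 - L = \sum_j (S_j - a_j N_j)^2/N_j$, and on $\mc{V}$ we have $U = T - L$. Define $\omega \in \R^{2k}$ by
\[ \omega_j := \frac{N_j - n p_j}{\sqrt{n p_j}}, \qquad \omega_{k+j} := \frac{\sqrt\beta \, (S_j - a_j N_j)}{\sqrt{n p_j}}, \]
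so that $L = nc + \sqrt{n} \, b^T \omega$. Finally, let
\[ \chi(y) := e^{-\beta y/2} \ind(y \geq 0), \qquad \mc{G} := \{|\omega| \leq \log^3 n, ~ V \leq \log^2 n\}. \]

\begin{lemma}\label{lemma:reduction}
Let $c$ be regular. Then $e^{nR} \, \p(T \geq nc, \, \mc{G}^c)$ is negligible. Uniformly on $\mc{G} \cap \mc{V}$,
\[ \begin{split} \ind(T \geq nc) \frac{d\p}{d\Q} = (1 + o(1)) \, & e^{-nR} (2\pi n)^{(k-1)/2} \prod_j p_j^{1/2} \\ & \times e^{|\omega|^2/2} e^{\beta V/2} \chi(T_0 + V - nc). \end{split} \]
\end{lemma}

\begin{proof}
On $\mc{G}$ we have $\beta(T_0 - L) = \sum_j \omega_{k+j}^2 + o(1)$. The second claim therefore follows from \eqref{eq:density} and Stirling's formula.

For the first claim, fix a value $\bn = (n_1, \ldots, n_k)$ of $N$, and put $t_j := n_j/(n p_j)$ and $h := \sum_j t_j q_j$. By Markov's inequality and the usual bound on the mode of a multinomial law,
\[ \Q(N = \bn) \prod_j t_j^{n_j} \leq \prod_i h(x_i), \qquad \Mult(\bn) \prod_j t_j^{n_j} \geq (n+1)^{-k}. \]
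The function $h$ is bounded above and below, and $\int h \, d\nu = 1$. Since the $q_j$ are linearly independent,
\[ \int \log h \, d\nu \leq -\gamma \int (h-1)^2 d\nu \leq -\gamma' |\bn/n - p|^2 \]
for some $\gamma' > 0$. By \eqref{eq:riemann}, $\Q(N = \bn)/\Mult(\bn) \leq n^B e^{-\gamma' |\bn - np|^2/n}$. On $\mc{V} \cap \{T \geq nc, \, U \leq \log^2 n\}$ we have $L \geq nc - \log^2 n$, so \eqref{eq:density} gives
\[ e^{nR} \, \p\big(T \geq nc, \, U \leq \log^2 n, \, |N - np| > \sqrt{n} \log^2 n\big) \leq e^{B \log^2 n - \gamma' \log^4 n}. \]
On $\mc{V}$, the bounds $U \leq \log^2 n$ and $|N - np| \leq \sqrt n \log^2 n$ imply $\mc{G}$, because $U = (T_0 - L) + V$. Lemma \ref{lemma:rough} completes the proof.
\end{proof}

\subsection{The variation between colors}

Since $\sum_j N_j = n$ and $\sum_j S_j = 0$, the vector $\omega$ lies in a fixed subspace $\mc{E} \subset \R^{2k}$ of codimension two. It is an invertible affine function of the integer vector
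\[ \Xi := \Big(N_j, \sum_{i : z_i = j} i\Big)_{1 \leq j < k} \in \mathbb{Z}^{2k-2}. \]
So $\omega$ takes values in a translated lattice $\mc{L}_n \subset \mc{E}$, which is generated by vectors of length $O(n^{-1/2})$. Let $\ell_n \geq n^{-B}$ be the volume of its fundamental cell.

Up to centering, $\sqrt{n}\,\omega$ is a sum of independent bounded vectors under $\Q$. A direct computation with \eqref{eq:riemann} shows that $\omega$ has mean $O(n^{-1/2})$ and covariance $\Sigma + O(1/n)$, where $\Sigma := \Id - M$. The matrix $\Sigma$ is nondegenerate on $\mc{E}$, because the $q_j$ are bounded below. Write $\phi_\Sigma$ for the $N(0, \Sigma)$ density on $\mc{E}$. The next lemma does not require $c$ to be regular.

\begin{lemma}\label{lemma:llt}
Uniformly over $y \in \mc{L}_n$ with $|y| \leq \log^3 n$, we have $\Q(\omega = y) = (1 + o(1)) \ell_n \phi_\Sigma(y)$.
\end{lemma}

\begin{proof}
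Let $\lambda \in \mc{E}$ solve $\Sigma \lambda = y$, and tilt $\Q$ by $e^{\lambda^T \omega}$. The colors remain independent, and their probabilities change by $O(n^{-1/2} \log^3 n)$. Taylor expansion gives $\log \E_\Q e^{\lambda^T \omega} = \lambda^T y/2 + o(1)$, and shows that the tilted mean and covariance of $\omega$ are $y + o(1)$ and $\Sigma + o(1)$. So it suffices to prove that the tilted probability of $\{\omega = y\}$ is $(1 + o(1)) \ell_n \phi_\Sigma(0)$.

For $|u|, |v| \leq \pi$ we have
\[ \sum_{i=1}^n (1 - \cos(u + vi)) \geq \gamma n \min(1, u^2 + n^2 v^2). \]
Indeed, the left side is at least $n - |\sin(nv/2)/\sin(v/2)| \geq \gamma n \min(1, n^2 v^2)$, and if $|u| > 2n|v|$ then each term is at least $\gamma u^2$. The color probabilities are bounded below. Hence on $[-\pi, \pi]^{2k-2}$, the modulus of the tilted characteristic function of $\Xi$ is at most $\exp(-\gamma n \sum_{j < k} \min(1, u_j^2 + n^2 v_j^2))$. In the inversion formula, change variables to $n^{1/2} u_j$ and $n^{3/2} v_j$. The region where some $u_j^2 + n^2 v_j^2$ exceeds 1 makes an exponentially small contribution. On the remaining region, the central limit theorem and dominated convergence give the claim.
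\end{proof}

For a value $\bn$ of $N$ and a real number $t$, define
\[ \Pi_\bn(t) := \E_\Q\big[e^{|\omega|^2/2} \chi(T_0 + t - nc); \, |\omega| \leq \log^3 n, \, N = \bn\big]. \]

\begin{lemma}\label{lemma:between}
We have $\tau > 0$. With $t$ ranging over $|t| \leq 2 \log^2 n$, both $\sum_\bn \sup_t \Pi_\bn(t)$ and $\sum_\bn \inf_t \Pi_\bn(t)$ are asymptotic to
\[ \frac{2}{\beta \tau \sqrt{2 \pi n \det M}}. \]
\end{lemma}

\begin{proof}
Let $\Sigma' := M^{-1} - \Id$. Since $M$ is the identity on $\mc{E}^\perp$, we have $e^{|y|^2/2} \phi_\Sigma(y) = (\det M)^{-1/2} \phi_{\Sigma'}(y)$ on $\mc{E}$. By Lemma \ref{lemma:llt}, we must evaluate
\begin{equation}\label{eq:lattice-sum}
\sum_{y \in \mc{L}_n, \, |y| \leq \log^3 n} \ell_n \phi_{\Sigma'}(y) \chi(T_0 + t - nc),
\end{equation}
where $t$ may depend on $N$. The terms with $T_0 + t - nc > \log^2 n$ have a negligible sum, and we discard them.

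Split $\mc{L}_n$ into lines along which only $S_1$ and $S_k$ vary. On such a line $N$ and $t$ are constant, and $L$ moves in steps of size
\[ \delta_n := 2(a_k - a_1) \sqrt{12/(n^2-1)}. \]
In particular, the projection $b_{\mc{E}}$ of $b$ onto $\mc{E}$ is nonzero, and so $\tau^2 = b^T \Sigma' b > 0$. Within the ball $|y| \leq \log^3 n$ we have $S_j/N_j = a_j + o(1)$, so $T_0$ moves monotonically in steps of size $(1 + o(1)) \delta_n$.

Let $y_0$ be the point where the real line through these lattice points meets $b^\perp$. The remaining nonzero terms have $L - nc = O(\log^6 n)$. They are therefore within $O(n^{-1/2} \log^6 n)$ of $y_0$, and for them $\phi_{\Sigma'}(y) = (1 + o(1)) \phi_{\Sigma'}(y_0)$. If $|y_0| \leq \frac12 \log^3 n$, the line thus contributes
\[ (1 + o(1)) \, \ell_n \phi_{\Sigma'}(y_0) \frac{2}{\beta \delta_n}, \]
uniformly in $t$. Any other line contributes at most this much.

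The points $y_0$ form a translated lattice in $\mc{E} \cap b^\perp$, with mesh tending to zero and cell volume $\ell_n \sqrt{n} |b_{\mc{E}}|/\delta_n$. Hence \eqref{eq:lattice-sum} is asymptotic to
\[ \frac{2}{\beta \sqrt{n} |b_{\mc{E}}|} \int_{\mc{E} \cap b^\perp} \phi_{\Sigma'} = \frac{2}{\beta \sqrt{n}} \cdot \frac{1}{\tau \sqrt{2\pi}}. \qedhere \]
\end{proof}

\subsection{The variation within a color}

We first replace the ranks in each class by an i.i.d. sample. Given $(z, \rho)$, draw for each $j$ an independent sample of size $N_j$ from $\nu_j$, and assign its order statistics to the members of class $j$ in increasing order. Call the resulting marks $x_i^*$. We use the same rule under $\p$ and $\Q$, so \eqref{eq:density} still holds. Define $\bar{x}_C^*$ and $V^*$ as before, with $x^*$ in place of $x$. Let $\Delta_i := x_i - x_i^*$, and let $\bar\Delta_C$ and $\bar\Delta_{(j)}$ be its means over a cycle and over a class.

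\begin{lemma}\label{lemma:coupling}
Outside an event of $\Q$-probability at most $\exp(-\gamma n^{0.1})$, we have
\[ \max_i |\Delta_i| \leq n^{-0.4}, \qquad |C| (\bar\Delta_C - \bar\Delta_{(j)})^2 \leq n^{-0.7}, \qquad |\sqrt{V} - \sqrt{V^*}| \leq n^{-0.3}, \]
the second bound holding for all $j$ and all cycles $C$ of color $j$.
\end{lemma}

\begin{proof}
Each of the following statements fails with at most the stated probability. By Hoeffding's inequality and a union bound, $N_j \geq np_j/2$, and the empirical cdfs of $x$ and of $x^*$ on class $j$ are both within $n^{-0.45}$ of the cdf of $\nu_j$. The density of $\nu_j$ is bounded below, so the first bound follows. Given $z$, $x^*$ and the cycle lengths, each cycle is a simple random sample from its class. Hoeffding's inequality for sampling without replacement \cite{HO} then gives the second bound. Finally, \eqref{eq:cycle-index} with $t_m = 2$ shows that $\E_\Q 2^{\#\text{cycles}} \leq (n+1)^k$, so there are at most $n^{0.1}$ cycles. The third bound now follows from the second and the triangle inequality.
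\end{proof}

Under $\Q$, given $z$, the lengths and starred means of the cycles of color $j$ are distributed as for a uniform permutation of $N_j$ points carrying i.i.d. marks from $\nu_j$. Different colors are independent. In particular, this conditional law depends on $z$ only through $N$, and we write $\E_\bn$ for its expectation when $N = \bn$.

For $\eta$ small and of either sign, let $J_j^\eta$ be $J_j$ with its finite endpoints moved outwards by $\eta$. Let $\mc{V}_\eta$ be the event that, for each $j$, every cycle of color $j$ has $\bar{x}_C^* \in J_j^\eta$. Put
\[ Z_\bn^\eta := \E_\bn[e^{\beta V^*/2}; \mc{V}_\eta], \]
and let $\tilde\p_\bn^\eta$ be the law with density $e^{\beta V^*/2} \ind_{\mc{V}_\eta}/Z_\bn^\eta$.

\begin{lemma}\label{lemma:within}
Let $c$ be regular, and let $\min_j n_j \to \infty$. Then
\[ Z_\bn^\eta \sim \Theta_\eta \prod_{j=1}^k \frac{n_j^{\alpha_j - 1}}{\Gamma(1 + \alpha_j)}, \quad \text{where} \quad \lim_{\eta \to 0} \Theta_\eta = \exp\bigg(\sum_{m \geq 1} \frac{\theta_m - \alpha}{m}\bigg). \]
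Under $\tilde\p_\bn^\eta$, we have $V^* = O_P(\log \max_j n_j)$. The ordered cycle lengths of the colors $j$, divided by $n_j$, converge to independent Poisson--Dirichlet sequences with parameters $\alpha_j$. For fixed $l$, the values of $\sqrt{n_j}(\bar{x}_C^* - a_j)$ on the $l$ longest cycles of color $j$ have an absolutely continuous joint limit.
\end{lemma}

\begin{proof}
The weight factorizes over colors, so we work with a single color $j$. Let $\bar\xi_m$ be the mean of $m$ i.i.d. variables from $\nu_j$, let $W_m := \sqrt{m}(\bar\xi_m - a_j)$, and put
\[ t_m = t_{j,m}^\eta := \E[e^{\beta W_m^2/2}; \, \bar\xi_m \in J_j^\eta]. \]
By the definition of $\nu_j$,
\[ \int e^{\beta u (x - a_j)} \nu_j(dx) = e^{\beta u^2/2} D(a_j + u). \]
Since $c$ is regular, $D(a_j + u) \leq e^{-\gamma u^2}$ whenever $a_j + u \in J_j^\eta \cap [-\sqrt3, \sqrt3]$. Chernoff's bound therefore gives
\begin{equation}\label{eq:chernoff}
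\p(|W_m| \geq y, \, \bar\xi_m \in J_j^\eta) \leq 2 e^{-(\beta/2 + \gamma) y^2}, \qquad y \geq 0.
\end{equation}
Use the Berry--Esseen theorem on $\{W_m^2 \leq \varepsilon \log m\}$, with $\varepsilon$ small, and \eqref{eq:chernoff} on the complement. As $\E e^{\beta W^2/2} = \alpha_j$ for $W \sim N(0, \sigma_j^2)$, we get
\begin{equation}\label{eq:tm}
t_m = \alpha_j + O(m^{-\gamma}), \quad \text{uniformly in small } \eta.
\end{equation}
In the same way, the law of $W_m$ weighted by $e^{\beta W_m^2/2} \ind(\bar\xi_m \in J_j^\eta)/t_m$ has bounded second moment and converges to $N(0, \alpha_j^2 \sigma_j^2)$.

Write $W_C := \sqrt{|C|}(\bar{x}_C^* - a_j)$. The contribution of color $j$ to $V^*$ is
\[ \sum_C W_C^2 - \bar{W}^2, \qquad \bar{W} := \sum_C \sqrt{|C|/n_j} \, W_C. \]
We first weight by $\prod_C e^{\beta W_C^2/2} \ind(\bar{x}_C^* \in J_j^\eta)$ alone. The total mass is $h_{n_j} := \E \prod_C t_{|C|}$. By \eqref{eq:cycle-index} and \eqref{eq:tm}, the generating function of $h$ is $(1-s)^{-\alpha_j}$ times a power series which converges absolutely at $s = 1$. Since $\alpha_j > 1$, the coefficients of $(1-s)^{-\alpha_j}$ are increasing, and dominated convergence gives
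\[ h_{n_j} \sim \frac{n_j^{\alpha_j - 1}}{\Gamma(\alpha_j)} \exp\bigg(\sum_{m \geq 1} \frac{t_m - \alpha_j}{m}\bigg). \]

Under this first weighted law, the cycle through a given point has length $m$ with probability $t_m h_{n_j - m}/(n_j h_{n_j})$. Removing it leaves the same model on $n_j - m$ points. The fraction $m/n_j$ converges to the $\mathrm{Beta}(1, \alpha_j)$ law, so stick breaking gives the Poisson--Dirichlet limit. The same formula shows that the expected number of cycles of length $m$ is at most $B/m$.

Given the lengths, the $W_C$ are independent, with the weighted laws described above. Hence $\sum_C W_C^2$ has mean $O(\log n_j)$. The cycles beyond the $l$ longest have length at most $n_j/l$, so their contribution to $\bar{W}$ has $L^1$ norm $O(l^{-1/2})$. The limiting lengths sum to 1. It follows that $\bar{W}$ converges to $N(0, \alpha_j^2 \sigma_j^2)$, independently of the limiting lengths.

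Now insert the remaining weight $e^{-\beta \bar{W}^2/2}$, which is bounded. Its mean tends to $(1 + \beta \alpha_j^2 \sigma_j^2)^{-1/2} = 1/\alpha_j$. By independence it does not change the limit law of the lengths, and it preserves absolute continuity and the bound on $V^*$. This proves the lemma, with $\log \Theta_\eta = \sum_{j, m} (t_{j,m}^\eta - \alpha_j)/m$, apart from the value of the limit.

By \eqref{eq:tm} and dominated convergence, $\Theta_\eta \to \Theta_0$. Writing $\bar{y}$ for the mean of $y_1, \ldots, y_m$, we have
\[ t_{j,m}^0 = \int \ind(\bar{y} \in J_j) \, e^{\beta m \bar{y}^2/2} \prod_{i=1}^m \frac{\nu(dy_i)}{f(y_i)}. \]
Since $e^{\beta m \bar{y}^2/2} = \sqrt{\beta m/(2\pi)} \int \prod_i e_a(y_i) \, da$, the sum of these over $j$ is $\theta_m$.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $\mc{A}$ be an event determined by the colors, lengths and starred means of the cycles, and put
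\[ E_n(\mc{A}) := \E_\Q\big[e^{|\omega|^2/2} e^{\beta V/2} \chi(T_0 + V - nc); \, \mc{A} \cap \mc{V} \cap \mc{G}\big]. \]
Write $E_n$ when $\mc{A}$ is the whole space. On $\mc{G}$ the integrand is at most $\exp(\log^6 n)$, so the exceptional event of Lemma \ref{lemma:coupling} contributes a negligible amount. Fix a small $\eta > 0$. Off the exceptional event, we have $\mc{V}_{-\eta} \subset \mc{V} \subset \mc{V}_\eta$, and $|V - V^*| \leq n^{-1/4}$ whenever one of $V, V^*$ is at most $\log^2 n$.

The expression $e^{\beta V/2} \chi(T_0 + V - nc)$ is nondecreasing in $V$. So we may bound it above and below by replacing $V$ with $V^* \pm n^{-1/4}$. Given $N$, the starred cycle data are independent of $\omega$. Up to negligible errors, we obtain
\begin{align*}
E_n(\mc{A}) &\leq (1 + o(1)) \sum_\bn Z_\bn^\eta \, \tilde\p_\bn^\eta(\mc{A}) \sup_t \Pi_\bn(t), \\
E_n &\geq (1 - o(1)) \sum_\bn Z_\bn^{-\eta} \, \tilde\p_\bn^{-\eta}(V^* \leq \log^2 n - 1) \inf_t \Pi_\bn(t).
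\end{align*}
Only values with $|\bn - np| \leq \sqrt{n} \log^3 n$ contribute. Apply Lemmas \ref{lemma:between} and \ref{lemma:within}, and then let $\eta \to 0$. This gives
\[ E_n \sim \frac{2 \Theta_0}{\beta \tau \sqrt{2\pi n \det M}} \prod_{j=1}^k \frac{(n p_j)^{\alpha_j - 1}}{\Gamma(1 + \alpha_j)}. \]
By Lemma \ref{lemma:reduction},
\[ \p(T \geq nc) \sim e^{-nR} (2\pi n)^{(k-1)/2} E_n \prod_j p_j^{1/2} \sim K n^\kappa e^{-nR}. \]

(b) By (a) and Lemmas \ref{lemma:rough} and \ref{lemma:reduction}, conditionally on $T \geq nc$ we have $U/n \to 0$ and $N/n \to p$ in probability. In view of \eqref{eq:BS}, this proves the convergence to $Q$. Next, the upper bound on $E_n(\mc{A})$ shows that for any sequence $\mc{A}_n$ of events as above,
\[ \limsup_n \p(\mc{A}_n \mid T \geq nc) \leq \frac{\Theta_\eta}{\Theta_0} \limsup_n \sup_\bn \tilde\p_\bn^\eta(\mc{A}_n), \]
where the supremum is over the contributing values of $\bn$. By Lemma \ref{lemma:within} and the portmanteau theorem, the cycle lengths have the stated limit.

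In \eqref{eq:BS}, a level set corresponds to a union of cycles with a common mean, so we must check that long cycles do not merge. Fix $l$. By the last display and Lemma \ref{lemma:within}, with conditional probability tending to 1, the $l$ longest cycles of each color have lengths at least $n^{0.9}$ and starred means at least $n^{-0.6}$ apart. The bounds of Lemma \ref{lemma:coupling} also hold with conditional probability tending to 1, and they give $|\bar\Delta_C - \bar\Delta_{(j)}| \leq n^{-0.8}$ for these cycles. So their true means are distinct. The other cycles carry a fraction of the points which tends to zero in probability as $n \to \infty$ and then $l \to \infty$. Hence the level sets have the same limit as the cycles.

(c) The upper bound is in Lemma \ref{lemma:rough}. For the lower bound, choose $y \in \mc{L}_n$ with $|y| = O(n^{-1/2})$ and $b^T y \geq 0$. This fixes $N$ and $S$, with $nc \leq L \leq nc + B$. Cut the original sequence $r_1, \ldots, r_n$ into consecutive segments of lengths $N_1, \ldots, N_k$, and give color $j$ to the ranks in segment $j$. Each coloring with these class sizes arises with probability $\prod_j N_j!/n!$. Since
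\[ n \hCm = \max_{w_1 \leq \cdots \leq w_n} \sum_i (2 w_i x_{r_i} - w_i^2), \]
taking $w = a_j$ on segment $j$ shows that $n \hCm \geq L$. The second identity in \eqref{eq:density} and Lemma \ref{lemma:llt} now give
\[ \p(\hCm \geq c) \geq \Q(\omega = y) \, e^{n\Lambda - \beta L/2 + o(1)} \geq n^{-B} e^{-nR}. \qedhere \]
\end{proof}

\section{Efficiency calculations}

Let $\hat{p}_n$ be the exact $p$-value of the test of independence which rejects for large $\hCm$. In Bahadur's theory \cite{BA}, tests are compared by the exponential rate at which their $p$-values decay under a fixed alternative. No test of independence can achieve a rate above the mutual information $I(X; Y)$. We consider a logistic version of the trend model in \cite[Section 4.4]{CB}.

\begin{prop}
Suppose that $X$ and $Y$ have continuous marginals and $0 < \Cm < 1$. Then $-n^{-1} \log \hat{p}_n \to R(\Cm)$ a.s.

In particular, let $Y = \delta h(X) + \varepsilon$, where $h$ is bounded and nondecreasing, $\Var(h(X)) > 0$, and $\varepsilon$ is standard logistic and independent of $X$. Then
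\[ \lim_{\delta \downarrow 0} \frac{R(\Cm)}{I(X; Y)} = 1. \]
\end{prop}

\begin{proof}
The first claim follows from fact A), Theorem \ref{thm:main}(c), the monotonicity of tail probabilities and the continuity of $R$.

In the trend model, let $(X', \varepsilon')$ be an independent copy of $(X, \varepsilon)$, and let $\Psi$ be the cdf of $\varepsilon' - \varepsilon$. Then $\Psi'(0) = 1/6$, and
\[ \E[G(Y) \mid X] = \E\big[\Psi\big(\delta h(X) - \delta h(X')\big) \mid X\big]. \]
This is nondecreasing in $X$, so it is the projection in fact A). Hence $\Cm \sim \delta^2 \Var(h(X))/3$.

Next, $I(X;Y)$ is at most the mean Kullback--Leibler divergence of the conditional law of $Y$ from the law of $\delta \E h(X) + \varepsilon$. The logistic law has Fisher information $1/3$, so $I(X; Y) \leq (1 + o(1)) \delta^2 \Var(h(X))/6$. On the other hand,
\[ \Cm/2 \leq R(\Cm) \leq I(X; Y). \]
The first inequality is \eqref{eq:dual} with $\beta = 1$. The second follows from \eqref{eq:R} and the data processing inequality, on taking $\xi = \sqrt{12}(G(Y) - 1/2)$ and $\xi' = \sqrt{12}(g(X) - 1/2)$. Together these bounds prove the limit.
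\end{proof}

Thus the same test which has Pitman efficiency zero has local Bahadur efficiency one in this model, for every bounded monotone trend $h$ and without knowledge of $h$.

\begin{thebibliography}{99}

\bibitem{AR} N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. arXiv:1811.02933.

\bibitem{BA} R. R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.

\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1960.

\bibitem{BE} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{BUV} V. Betz, D. Ueltschi and Y. Velenik. Random permutations with cycle weights. \emph{Ann. Appl. Probab.} 21, 2011.

\bibitem{CB} S. Cao and P. J. Bickel. Correlations with tailored extremal properties. arXiv:2008.10177.

\bibitem{CHA} V. J. Chacko. Testing homogeneity against ordered alternatives. \emph{Ann. Math. Statist.} 34, 1963.

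\bibitem{CH} S. Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2021.

\bibitem{DYPS} A. Dytso, S. Yagli, H. V. Poor and S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{FPT} The first phase transition in rate-distortion theory with Bregman losses: support bifurcation near zero rate. Preprint, arXiv:2612.40972.

\bibitem{FIX} S. L. Fix. Rate distortion functions for squared error distortion measures. \emph{Proc. 16th Allerton Conference}, 1978.

\bibitem{HO} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{KKRW} R. Kenyon, D. Kr\'al', C. Radin and P. Winkler. Permutations with fixed pattern densities. \emph{Random Structures Algorithms} 56, 2020.

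\bibitem{LI} B. G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 1983.

\bibitem{LR} B. G. Lindsay and K. Roeder. Uniqueness of estimation and identifiability in mixture models. \emph{Canad. J. Statist.} 21, 1993.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem{RA} J. Radhakrishnan. An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A} 77, 1997.

\bibitem{RO} K. Rose. A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory} 40, 1994.

\bibitem{ST} J. M. Steele. The Bohnenblust--Spitzer algorithm and its applications. \emph{J. Comput. Appl. Math.} 142, 2002.

\bibitem{TR} J. Trashorras. Large deviations for symmetrised empirical measures. \emph{J. Theoret. Probab.} 21, 2008.

\bibitem{TZ} T. Truong and M. Zani. Sharp large deviations for empirical correlation coefficients. arXiv:1909.05570.

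\bibitem{WO} G. G. Woodworth. Large deviations and Bahadur efficiency of linear rank statistics. \emph{Ann. Math. Statist.} 41, 1970.

\end{thebibliography}

\end{document}
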